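# The Cost of a Fixed Length Scale in Bayesian Survival Tree Ensembles with Submodel Shrinkage

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Modulated BART survival model of Linero, Basak, Li, and Sinha lets time enter through random Fourier features. Its near-minimax guarantee was proved for a different prior, in which the trees split on time. We determine how far that guarantee extends to the Fourier model, for a known baseline hazard and a truth which is $\alpha$-Hölder in time and $D-1$ predictors. Suppose the frequencies are Gaussian with a fixed length scale, there are polynomially many trees of bounded depth, and the prior shrinks towards the base model. Under a nondegenerate design, no prior on the trees or leaves then has a worst-case contraction rate better than $n^{-\alpha/(2\alpha+D+1)}$, up to logarithms. The bound is sharp: with a random number of trees and polynomially many predictors, the default half-Cauchy leaf scale attains it adaptively. Light-tailed leaves lose a second dimension, and exactly two when the predictors stay away from the boundary. A gamma prior on the inverse length scale, together with the half-Cauchy scale, removes the loss.

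## 1 Introduction

We study posterior contraction for a conditional hazard $h(t\mid x)$, given right-censored data with $P$ predictors. Linero et al. (2021) proposed the Modulated BART (MBART) model

$$h(t\mid x)=\lambda(t)\,\Phi\{g(t,x)\},\qquad g(t,x)=\mathfrak a+\sum_{m=1}^M\cos(w_mt+b_m)\,\mathrm{Tree}_m(x).\tag{1}$$

Here $\Phi$ is a link function, the phases $b_m$ are uniform, and the frequencies are $w_m\sim\text{Normal}(0,\rho^{-2})$. The base model $\lambda$ is held fixed, as it is in their theory. Two of their goals are that the prior shrink towards the base model and that the posterior contract at a near-minimax rate. They establish the rate $n^{-\alpha/(2\alpha+D)}$, up to logarithms and a variable selection term, after dropping the cosines and treating time as another predictor.

Their default specification for (1) places a heavy-tailed prior on the scale of the leaves and lists no prior for the length scale $\rho$. One might hope that none is needed, since the posterior can move each frequency and the leaves can be very large. We prove the following, with all rates understood up to logarithms.

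(i) Suppose that $\rho$ is fixed, there are polynomially many trees of bounded depth, and the design is nondegenerate. Then every prior which shrinks towards the base model has worst-case rate no better than $n^{-\alpha/(2\alpha+D+1)}$. The prior on the trees and leaves is otherwise arbitrary. For $D=1$ no depth bound is needed.

(ii) With a random number of trees and $P$ polynomial in $n$, the default half-Cauchy leaf scale attains this rate without knowledge of $\alpha$.

(iii) With the light-tailed leaves assumed in the theory of Linero et al. (2021), the lower bound becomes $n^{-\alpha/(2\alpha+D+2)}$. This is also attained, provided the relevant predictors stay away from the boundary of the unit cube.

(iv) More generally, in these settings, frequency tails $\exp(-|w|^q)$ cost $\min(q,1)$ dimensions with the half-Cauchy scale and $q$ dimensions with light-tailed leaves. A gamma prior on $1/\rho$ costs none.

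The exponents have a simple informal explanation. Resolving the truth at scale $1/J$ takes about $J^D$ trees. Each tree can use a frequency of order $J$, which costs $J^q$ in log prior probability. Alternatively, low frequencies can imitate high ones through the cancellation of exponentially large terms. Heavy tails make such terms affordable, but the phases must then be accurate to about $e^{-J}$. This costs $J$ per tree, whatever the prior on the leaves.

### 1.1 Related Methods

Model (1) combines BART (Chipman et al., 2010), soft trees (Linero and Yang, 2018), targeted smoothing (Starling et al., 2020), and random Fourier features (Rahimi and Recht, 2008). Li et al. (2020) used this combination for conditional densities. They give $\rho^2$ a gamma prior in practice, while their Theorem 1 concerns trees which split on the response. Our results quantify what such a hyperprior buys. We know of no earlier lower bound for (1), or of exact contraction exponents for priors that learn their frequencies from a fixed light-tailed law.

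The closest lower bound concerns the Gaussian process which the features approximate. In regression, a squared exponential process with fixed length scale and amplitude can contract at only a logarithmic rate for finitely smooth truths (van der Vaart and van Zanten, 2011), and random rescaling repairs this (van der Vaart and van Zanten, 2009). Results (ii) and (iii) show that the finite ensemble has polynomial rates instead. For oversmoothed series priors, heavy-tailed coefficients suffice for near-minimax adaptation (Agapiou and Castillo, 2024), and Agapiou et al. (2026) give sharp rates for $p$-exponential coefficients. Result (i) shows that no choice of coefficient tails has this effect in (1).

Several ideas in the proofs are borrowed. The passage from prior mass to a posterior lower bound follows Castillo (2008). Counting sign patterns to bound nonlinear approximation is due to Warren (1968); see also Maiorov (1999). The imitation of high frequencies by low ones is called superoscillation, and is known to need exponentially large amplitudes (Ferreira and Kempf, 2006). Mhaskar (1996) builds polynomials from units with small inner weights in a similar way. Ming and Yu (2025) prove singular value decay for random feature matrices, and Attali (2026) gives approximation barriers for analytic networks with bounded coefficients. Our leaves are unbounded, so we need decay relative to an arbitrary starting index. Lemma 4 provides this, and is an analogue of the inequalities of Beckermann and Townsend (2017).

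### 1.2 Outline of the Paper

Section 2 fixes the model and Section 3 states the lower and upper bounds. Section 4 applies them to specific priors, and Section 5 discusses what remains open. All proofs are in the appendix.

## 2 Modulated BART with Targeted Smoothing

Let $(T_i,C_i,X_i)$, $i\le n$, be iid, with $X_i\sim F_X$ on $[0,1]^P$. The censoring time satisfies $C_i\le1$ and is independent of $T_i$ given $X_i$. Fixed censoring is the case $C_i\equiv1$. The data $\mathcal D_n$ consist of $Y_i=\min(T_i,C_i)$, $\delta_i=I(T_i\le C_i)$, and $X_i$.

The known function $\lambda$ is bounded away from $0$ and $\infty$ on $[0,1]$. The link $\Phi$ is a distribution function with a bounded, continuous, positive density, such as the probit, logistic, or Student link. Let $Q_g$ be the law of one observation when the hazard is $\lambda\Phi(g)$. Our loss is the integrated Hellinger distance, defined by $\mathcal H^2(g_0,g)=\int(\sqrt{dQ_{g_0}}-\sqrt{dQ_g})^2$.

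A soft tree has the form

$$\mathrm{Tree}_m(x)=\sum_{\ell}\mu_{m\ell}\prod_{b}\psi\{\pm(x_{j_b}-c_b)/\tau_b\},\qquad\psi(s)=(1+e^{-s})^{-1}.$$

The product runs over the branches above leaf $\ell$, and the sign records the direction taken at each branch. Hard trees use indicators in place of $\psi$.

Put $d=D-1\le P$. Let $\mathcal G(\alpha,D,R)$ be the set of functions of $(t,x_1,\dots,x_d)\in[0,1]^D$ with $\alpha$-Hölder norm at most $R$. For the three links above, these functions satisfy the smoothness assumption of Linero et al. (2021). We write $\|\cdot\|_\infty$ for the supremum over $t\in[0,1]$ and $x$ in the support of $F_X$.

The prior $\Pi$, the design, and $P$ may depend on $n$. The positive constants $B,c,C$ do not, and $c,C$ may change from line to line.

## 3 Theoretical Results

### 3.1 Lower Bounds

**Condition X (on the design)** We have $\Pr(C_i\ge3/4\mid X_i)\ge c$. The first $d$ predictors have a conditional density, given the others, which is at least $c$ on $[1/4,3/4]^d$.

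**Condition F (on the features)** The function $g$ has the form (1), with soft or hard trees, and the following hold for some $q>0$.

(F1) Given $M$, the phases are iid $\text{Uniform}(0,2\pi)$ and independent of all other parameters.

(F2) For all $W\ge1$ and $I\subseteq\{1,\dots,M\}$, $\Pi(|w_m|>W\text{ for all }m\in I\mid M)\le(Ce^{-cW^q})^{|I|}$.

(F3) $\Pi(M>n^B)\le Ce^{-n}$. If $D\ge2$, every tree has depth at most a constant $d_0$.

**Condition S (submodel shrinkage)** There is a constant $a_0$ such that, for each $\gamma>0$ and all large $n$, $\Pi(\|g-a_0\|_\infty\le n^{-1/2})\ge\exp(-n^\gamma)$.

Condition S asks only that the prior not ignore the hazard $\Phi(a_0)\lambda(t)$. We say that the leaves are *light-tailed* if $\Pi(\max_{m,\ell}|\mu_{m\ell}|>n^B)\le Ce^{-n}$.

**Theorem 1.** *Assume Conditions X, F, and S, and let $\alpha>0$ and $R>|a_0|$. Set $\kappa=\min(q,1)$, or $\kappa=q$ if the leaves are light-tailed. Then there are $c>0$ and $g_{0n}\in\mathcal G(\alpha,D,R)$ such that*

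$$\Pi\Big[\mathcal H(g_{0n},g)\le c\,\{n(\log n)^{1+\kappa}\}^{-\alpha/(2\alpha+D+\kappa)}\ \Big|\ \mathcal D_n\Big]\to0$$

*in probability when the data are drawn from $Q_{g_{0n}}$.*

**Remark 1.** The leaves, cutpoints, and bandwidths may depend on each other, on the frequencies, and on $n$, $\alpha$, and $D$. The loss is therefore not a price of adaptation. Condition S is used only to bound the marginal likelihood from below. The bound on prior mass, Proposition 1 in Appendix B, holds without it.

### 3.2 Upper Bounds

The next condition adapts the prior assumptions of Linero et al. (2021) to model (1). It also admits their default leaf prior.

**Condition P (on $\Pi$)** We have $P\le n^B$. The intercept $\mathfrak a$ has a fixed distribution, independent of everything else. Given $M$, the components in (P2)–(P5) are independent.

(P1) $\Pi(M=m)\propto\exp(-C_Mm\log m)$ for a constant $C_M>0$.

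(P2) All branches share a bandwidth $\tau$, which is independent of $M$. The density of $1/\tau$ is at least $ce^{-Cy}$ at all $y\ge C$, and $\Pi(1/\tau>n^B)\le Ce^{-n}$.

(P3) Tree shapes are iid from a fixed law whose support is the set of shapes of depth at most $d_0$, where $d_0\ge D-1$. Splitting variables are iid from $s\sim\text{Dirichlet}(\vartheta,\dots,\vartheta)$, with $n^{-B}\le\vartheta\le B$. Each cutpoint is uniform on the subinterval of $(0,1)$ left by its ancestors.

(P4) For some $q\ge0$, (F1) and (F2) hold; the latter is vacuous when $q=0$. Whenever $2\le W\le M\le n$, the density of $(w_1,\dots,w_M)$ given $M$ is at least $\exp\{-CM(W^q+\log W)\}$ on $[-W,W]^M$. Also, $\Pi(\max_m|w_m|>n^B)\le Ce^{-n}$.

(P5) One of the following holds.

- (a) The leaves are iid $\text{Normal}(0,\sigma_\mu^2)$ given $\sigma_\mu\sim\text{Half-Cauchy}(0,1.5/\sqrt M)$. In this case set $\kappa=\min(q,1)$.
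- (b) The leaves are iid with density at least $ce^{-C\mu^2}$, and $\Pi(|\mu_{m\ell}|>y)\le C\exp(-y^c)$. The first $d$ predictors lie in $[\eta,1-\eta]$ for a fixed $\eta>0$. In this case set $\kappa=q$.

**Theorem 2.** *Assume Condition P and let $g_0\in\mathcal G(\alpha,D,R)$. Then, for some constant $K$,*

$$\Pi\{\mathcal H(g_0,g)>n^{-\alpha/(2\alpha+D+\kappa)}(\log n)^K\mid\mathcal D_n\}\to0$$

*in probability when the data are drawn from $Q_{g_0}$.*

The truth in Theorem 1 changes with $n$. For the priors of Theorem 2, one fixed hazard shows that the exponent is exact.

**Theorem 3.** *For each $\alpha,R>0$ and $D\ge1$ there is a $g_0\in\mathcal G(\alpha,D,R)$ with the following property. Whenever Condition X holds and Condition P holds with $q>0$, there is a constant $K$ such that*

$$\Pi\Big\{(\log n)^{-K}\le n^{\alpha/(2\alpha+D+\kappa)}\,\mathcal H(g_0,g)\le(\log n)^K\ \Big|\ \mathcal D_n\Big\}\to1$$

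*in probability when the data are drawn from $Q_{g_0}$.*

**Remark 2.** Under (P5a) a sieve of high prior mass must contain exponentially large leaves, and the usual supremum norm entropy bound is too large. We bound the Hellinger entropy through the pseudo-dimension, which does not depend on the size of the leaves. This also covers the probit link.

## 4 Illustrations

Independent frequencies with density proportional to $\exp(-c|w|^q)$ satisfy (P4). Gaussian frequencies satisfy (F2) with $q=2$ under any prior that keeps $\rho$ bounded away from zero.

Now give $1/\rho$ a gamma prior. For $2\le W\le M$, the event $W\le1/\rho\le W+1$ has probability at least $e^{-CM}$. On this event each frequency has density at least $c/W$ on $[-W,W]$. The tail bound in (P4) holds with $B=3$, so (P4) holds with $q=0$. The same is true of the exponential prior on $\rho^2$ of Li et al. (2020), once truncated to $\rho\ge1/n$; here one uses the event $1/W\le\rho\le2/W$. Table 1 collects the consequences.

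| Frequencies | Half-Cauchy scale (P5a) | Light-tailed leaves (P5b) |
|---|---|---|
| Gaussian, $\rho$ fixed | $D+1$ | $D+2$ |
| Laplace, fixed scale | $D+1$ | $D+1$ |
| Tail exponent $0<q<1$, fixed scale | $D+q$ | $D+q$ |
| Gaussian, $1/\rho$ gamma | $D$ | $D$ |

*Table 1: The value of $D^*$ in the rate $n^{-\alpha/(2\alpha+D^*)}$ under Conditions P and X, up to logarithms. The first three rows are exact by Theorem 3. The last row is the near-minimax upper bound from Theorem 2.*

Consider also the default prior on $g$ of Linero et al. (2021), with fixed $\rho$, untruncated trees, and any deterministic $M\le n^B$. We have $\|g-\mathfrak a\|_\infty\le\sum_{m,\ell}|\mu_{m\ell}|$, and the mean of this sum given $\sigma_\mu$ is at most $CM\sigma_\mu$. The event $\{\sigma_\mu\le n^{-B-1},\,|\mathfrak a-2|\le1/n\}$ has probability at least $n^{-C}$, so Condition S holds. Theorem 1 therefore applies with $D=1$. For Lipschitz truths depending on time alone, this prior cannot improve on $n^{-1/4}$ by more than a logarithmic factor. The minimax rate is $n^{-1/3}$.

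## 5 Discussion

With bounded-depth trees and Gaussian frequencies of fixed scale, model (1) cannot both shrink towards its base model and be near-minimax. The half-Cauchy leaf scale recovers one of the two dimensions lost by light-tailed leaves, and no leaf prior compatible with shrinkage recovers the other. The remedy lies in the frequencies, and a hyperprior on $\rho$ is enough.

Several questions remain. For $D\ge2$ the lower bound uses the depth restriction, which Linero et al. (2021) also impose in their theory. A deep tree lets one frequency serve many regions of the predictor space, so untruncated trees may have other exponents. We have not treated an unknown base model or the posterior mean, and we have not matched the powers of $\log n$. Finally, we do not know whether Condition S or the boundary restriction in (P5b) can be removed.

## A Auxiliary Results

**Lemma 1.** *Let $|g_0|\le R$.*

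*(a) For all $u,v$, $\mathcal H^2(u,v)\le C\int\!\int_0^1|\Phi(u)-\Phi(v)|\,dt\,dF_X$.*

*(b) Under Condition X, $\int\!\int_0^{3/4}\min\{(g-g_0)^2,1\}\,dt\,dF_X\le C\,\mathcal H^2(g_0,g)$ for all $g$.*

*(c) If $\|g-g_0\|_\infty\le\epsilon\le1$, the first two moments of $\log(dQ_{g_0}/dQ_g)$ under $Q_{g_0}$ are at most $C\epsilon^2$.*

*Proof.* (a) Generate both failure times by thinning one Poisson process of intensity $\lambda$, using the same uniform marks. Given $x$, the two observations differ with probability at most $\int_0^1\lambda|\Phi(u)-\Phi(v)|\,dt$. The squared Hellinger distance is at most twice the total variation distance.

(b) Fix $x$, and let $H_x$ be the Hellinger distance between the two conditional laws. Write $h_g=\lambda\Phi(g)$ and $G_g(t)=Q_g(Y\ge t\mid x)$, so that $G_g\ge c$ on $[0,3/4]$. Observed failures have the bounded subdensity $f_g=h_gG_g$. Hence $\int(f_g-f_{g_0})^2dt\le CH_x^2$, and also $|G_g-G_{g_0}|\le H_x$. Since

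$$h_g-h_{g_0}=\{f_g-f_{g_0}+h_{g_0}(G_{g_0}-G_g)\}/G_g,$$

we get $\int_0^{3/4}(h_g-h_{g_0})^2dt\le CH_x^2$. Now use $|\Phi(g)-\Phi(g_0)|\ge c\min(|g-g_0|,1)$ and integrate over $x$.

(c) The function $\log\Phi$ is Lipschitz on $[-R-1,R+1]$, so $L=\log(dQ_g/dQ_{g_0})$ satisfies $|L|\le C\epsilon$. This bounds the second moment. Since $Ee^L=1$, we also have $E(-L)=E(e^L-1-L)\le C\epsilon^2$. □

**Lemma 2.** *Let $|g_{0n}|\le R$, $\epsilon_n\to0$, and $n\epsilon_n^2\to\infty$. Suppose $\Pi(\|g-g_{0n}\|_\infty\le\epsilon_n)\ge e^{-n\epsilon_n^2}$. There is a constant $C_0=C_0(R,\lambda,\Phi)$ such that $\Pi(E_n)\le e^{-C_0n\epsilon_n^2}$ implies $\Pi(E_n\mid\mathcal D_n)\to0$ in probability under $Q_{g_{0n}}$.*

*Proof.* Apply Lemma 1(c) with the inequalities of Jensen and Chebyshev, as in Ghosal et al. (2000, Lemma 8.1). The integrated likelihood ratio is then at least $e^{-Cn\epsilon_n^2}$ with probability $1-O\{1/(n\epsilon_n^2)\}$. Its restriction to $E_n$ has expectation at most $\Pi(E_n)$. Take $C_0=C+1$ and use Markov's inequality. □

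## B Proof of Theorem 1

We construct truths from sign patterns on a grid, and show that most patterns cannot be reproduced by a few trees. An ensemble which fits such a pattern must have many high frequencies or very precise phases.

### B.1 Hard Sign Patterns

Let $J$ be a large integer and $N=J^D$. Index $\mathbb R^N$ by $i=(i_0,\dots,i_d)\in\{0,\dots,J-1\}^D$. Let $U=[1/4,3/4]^D$, and for a *shift* $u\in U$ define the grid points

$$z_i(u)=\tfrac14\mathbf 1+\frac{i+u}{2J}\in U.$$

Fix a smooth $\chi:\mathbb R^D\to[0,1]$ supported in $(0,1)^D$ and equal to $1$ on $U$. For $\xi\in\{-1,1\}^N$ put

$$\chi_{J,\xi}(z)=\sum_i\xi_i\,\chi\{2J(z-\tfrac14\mathbf 1)-i\}.$$

The summands have disjoint supports. Thus $\chi_{J,\xi}\{z_i(u)\}=\xi_i$, and the $\alpha$-Hölder norm of $J^{-\alpha}\chi_{J,\xi}$ is bounded uniformly in $J$ and $\xi$.

Let $\mathcal E_s\subseteq\mathbb R^N$ be the closure of the set of vectors

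$$G_i=a+\sum_{m=1}^s\cos(\omega_mi_0+\beta_m)\,F_m(i_1,\dots,i_d).$$

Here each $F_m$ is a linear combination of $2^{d_0}$ products, each having at most $d_0$ factors of the form $1/(1+AZ^{i_j})$. Every factor has its own $A,Z>0$ and its own $j\in\{1,\dots,d\}$. When $D=1$, each $F_m$ is a constant.

Fix any values of $x_{d+1},\dots,x_P$. The values on any shifted grid of an ensemble (1) with at most $s$ trees, of the depth allowed by (F3), then belong to $\mathcal E_s$. Indeed, gates on the fixed predictors are absorbed into the coefficients, and hard gates are limits of soft ones. When $D=1$ this holds at any depth.

Set $r=8\lfloor c_1N/\log J\rfloor$, where $c_1=c_1(D,d_0)$ is chosen below. Let $f$ be continuous on $[0,1]^D$. Call a shift $u$ *easy* for $(\xi,f)$ if some $G\in\mathcal E_{2r}$ satisfies

$$\xi_i\,[G_i-f\{z_i(u)\}]>0\quad\text{for at least }3N/4\text{ indices }i.\tag{2}$$

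The easy shifts form a relatively open subset of $U$. Call $\xi$ *hard for $f$* if they occupy at most a quarter of its volume.

**Lemma 3.** *For small enough $c_1$, all large $J$, and every $f$, a uniformly random $\xi$ is hard for $f$ with probability at least $1-4e^{-N/16}$.*

*Proof.* Fix $u$. Because (2) is strict, we may ignore the closure. By perturbing $a$ we may also assume that no $G_i-f\{z_i(u)\}$ vanishes.

There are at most $e^{Cr}$ ways to choose the numbers of factors and their coordinates $j$. Fix one choice, and write each cosine as $\mathrm{Re}(\zeta_1\zeta_2^{i_0})$ with $\zeta_1,\zeta_2\in\mathbb C$. After clearing the positive denominators, $G_i-f\{z_i(u)\}$ has the sign of a polynomial of degree at most $CrJ$ in $p\le Cr$ real parameters.

Warren (1968) showed that $N\ge p$ polynomials of degree at most $L$ in $p$ variables realize at most $(4eLN/p)^p$ sign vectors in $\{-1,1\}^N$. The total number of sign vectors is thus at most $\exp(Cr\log J)$, which is at most $e^{N/16}$ for small $c_1$.

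By Hoeffding's inequality, $\xi$ agrees with a given sign vector in at least $3N/4$ places with probability at most $e^{-N/8}$. So $u$ is easy with probability at most $e^{-N/16}$. Integrate over $u$ and apply Markov's inequality. □

### B.2 Widths of Low-Frequency Features

For a finite set $\mathcal A\subseteq\mathbb R^N$, define the Euclidean widths

$$\mathrm{wid}(p)=\min_{\dim V\le p}\ \max_{A\in\mathcal A}\mathrm{dist}(A,V),$$

where $V$ ranges over linear subspaces. The widths of the empty set are zero.

**Lemma 4.** *Suppose each $A\in\mathcal A$ has the form $A_i=\cos(\omega i_0+\beta)F(i_1,\dots,i_d)$, with $|\omega|\le\Omega$ and with $\beta$ and $F$ arbitrary. Then, for all integers $p\ge0$ and $1\le k<J/2$,*

$$\mathrm{wid}(p+2kJ^d)\le\Big(\frac{e\Omega J}{2k}\Big)^{2k}\mathrm{wid}(p).$$

*Proof.* All operators below act on the index $i_0$ only. Let $\Delta$ be the forward difference, and let $(LA)_{i_0}=A_{i_0+k}$ for $0\le i_0<J-2k$. Then $\|L\|\le1$, and each $A\in\mathcal A$ satisfies

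$$\Delta^{2k}A=\theta^kLA,\qquad\theta=2\cos\omega-2,\qquad|\theta|\le\Omega^2.$$

Repeated summation gives a right inverse of $\Delta^{2k}$, namely

$$(Sy)_{i_0}=\sum_{0\le l\le i_0-2k}\binom{i_0-l-1}{2k-1}y_l.$$

By Young's convolution inequality, $\|S\|\le\binom{J-1}{2k}\le(eJ/2k)^{2k}$. The vector $A-\theta^kSLA$ lies in $\ker\Delta^{2k}$, which has dimension $2kJ^d$. Therefore, for every subspace $V$,

$$\mathrm{dist}(A,\ \ker\Delta^{2k}+SLV)\le\Omega^{2k}\|S\|\,\mathrm{dist}(A,V).$$

Take $V$ attaining $\mathrm{wid}(p)$. □

### B.3 The Prior Mass of a Hellinger Ball

**Proposition 1.** *Assume Conditions X and F, and define $\kappa$ as in Theorem 1. Fix $\gamma,\gamma'>0$, and let $n^\gamma\le J\le n$ and $J^{-\gamma'}\le\epsilon\le1/\log J$. Let $\xi$ be hard for $f$, and suppose that $g_0=f+\epsilon\chi_{J,\xi}$ satisfies $|g_0|\le R$. Then there are constants $c_2,c,C$ such that, for large $n$,*

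$$\Pi\{\mathcal H(g_0,g)\le c_2\epsilon\}\le C\exp\Big\{-\frac{c\,J^{D+\kappa}}{(\log J)^{1+\kappa}}\Big\}+Ce^{-n}.$$

*Proof.* **Step 1: reduction to one grid.** Draw $u$ uniformly from $U$. Independently, draw $v=(x_{d+1},\dots,x_P)$ from its marginal law. Put $\mathbf g_i=g\{z_i(u),v\}$ and

$$\Gamma(u,v)=\frac1N\sum_i\min\big([\mathbf g_i-g_0\{z_i(u)\}]^2,1\big).$$

Condition X and Lemma 1(b) give $E\,\Gamma\le C\mathcal H^2(g_0,g)$. Choose $c_2$ so that $\mathcal H(g_0,g)\le c_2\epsilon$ implies $E\,\Gamma\le\epsilon^2/32$. For any such $g$, with probability at least $1/4$ we have both that $\Gamma\le\epsilon^2/16$ and that $u$ is not easy. Fubini's theorem gives

$$\Pi\{\mathcal H(g_0,g)\le c_2\epsilon\}\le4\sup_{u\text{ not easy},\ v}\Pi\{\Gamma(u,v)\le\epsilon^2/16\}.$$

Fix such a pair $(u,v)$, and let $E$ be the event on the right. Since $N\epsilon^2/16\le r/4$ for large $J$, on $E$ we have

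$$|\mathbf g_i-g_0\{z_i(u)\}|<\epsilon/2\quad\text{for at least }3N/4\text{ indices},\tag{3}$$

$$|\mathbf g_i|\le R+1\quad\text{for all but at most }r/4\text{ indices}.\tag{4}$$

**Step 2: high frequencies are rare.** Let $k=\lfloor r/(4J^d)\rfloor$, which is of order $J/\log J$. Call $m$ *high* if $|w_m|>k/2$, and *low* otherwise. By (F2) and (F3), the probability that $M>n^B$ or that at least $r$ indices are high is at most

$$Ce^{-n}+\big(Cn^Be^{-c(k/2)^q}\big)^r\le Ce^{-n}+e^{-crk^q}.\tag{5}$$

From now on, condition on all parameters except the phases. Assume that $M\le n^B$ and that fewer than $r$ indices are high. Write

$$\mathbf g=\mathfrak a\mathbf 1+\sum_m(A_m\cos b_m+A'_m\sin b_m),$$

where $A_m$ and $A'_m$ hold the grid values of $\cos(w_mt)\mathrm{Tree}_m(x)$ and $-\sin(w_mt)\mathrm{Tree}_m(x)$. Let $\mathcal A=\{A_m,A'_m:m\text{ low}\}$. The grid spacing is $1/(2J)$, so Lemma 4 applies with $\Omega=k/(4J)$. As $2kJ^d\le r/2$ and $e/8<1/e$, it gives

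$$\mathrm{wid}(r)\le e^{-2k}\,\mathrm{wid}(r/2).\tag{6}$$

Set $\varsigma=\epsilon/\{4(r+1)n^B\}$, and note that $\varsigma\ge n^{-C}$.

**Step 3: if $\mathrm{wid}(r)\le\varsigma$, then $E$ cannot occur.** Let $\pi$ be the orthogonal projection onto a subspace attaining $\mathrm{wid}(r)$. Choose $A^{(1)},\dots,A^{(r')}\in\mathcal A$, with $r'\le r$, whose projections form a basis of $\mathrm{span}(\pi\mathcal A)$ of largest volume. By Cramer's rule, each $A\in\mathcal A$ satisfies $\pi A=\sum_ly_l\,\pi A^{(l)}$ with $|y_l|\le1$. Hence $\|A-\sum_ly_lA^{(l)}\|\le(r+1)\varsigma$.

Make this replacement in every low term of $\mathbf g$, and keep the high terms. The result is a vector $G\in\mathcal E_{2r}$ with $\|G-\mathbf g\|\le2M(r+1)\varsigma\le\epsilon/2$. If (3) held, then $G$ would satisfy (2). This is impossible because $u$ is not easy.

**Step 4: if $\mathrm{wid}(r)>\varsigma$, then $E$ requires precise phases.** By (6), $\mathrm{wid}(r/2)>e^{2k}\varsigma$. Fix a set $I$ of $r/4$ indices, and let $V_0$ be the span of the corresponding coordinate vectors.

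For $j=1,\dots,r/8$, suppose that $V_{j-1}$ has been defined and has dimension at most $r/4+2(j-1)\le r/2$. Some member of $\mathcal A$ is farther than $e^{2k}\varsigma$ from $V_{j-1}$. So there are a low index $m_j$ and a unit vector $e_j\perp V_{j-1}$ with

$$\Lambda_j:=\big(\langle e_j,A_{m_j}\rangle^2+\langle e_j,A'_{m_j}\rangle^2\big)^{1/2}>e^{2k}\varsigma.$$

Put $V_j=V_{j-1}+\mathrm{span}(A_{m_j},A'_{m_j})$. The $m_j$ are distinct, and none of these choices depends on the phases.

Each $e_j$ vanishes on $I$. Thus, if $|\mathbf g_i|\le R+1$ for all $i\notin I$, then

$$|\langle e_j,\mathbf g\rangle|\le(R+1)\sqrt N,\qquad j=1,\dots,r/8.\tag{7}$$

The $j$th inner product does not involve $b_{m_1},\dots,b_{m_{j-1}}$. As a function of $b_{m_j}$, it is a constant plus a sinusoid of amplitude $\Lambda_j$. For a uniform phase $b$ and any $y$,

$$\Pr(|\Lambda\cos b-y|\le s)\le C\sqrt{s/\Lambda}.$$

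Using (F1), integrate out $b_{m_1}$, then $b_{m_2}$, and so on. Each phase occurs in only one of the constraints that remain at its turn. So (7) has probability at most $(n^Ce^{-k})^{r/8}$. By (4) and a union bound over $I$, the conditional probability of $E$ is at most

$$N^{r/4}(n^Ce^{-k})^{r/8}\le e^{-rk/16}.\tag{8}$$

**Step 5: conclusion.** Adding (5) and (8) gives $\Pi(E)\le Ce^{-n}+2\exp(-crk^{\min(q,1)})$.

If the leaves are light-tailed, then outside an event of probability $Ce^{-n}$ every tree is bounded by $n^B$. In that case (6) gives $\mathrm{wid}(r)\le e^{-2k}\sqrt Nn^B\le\varsigma$. Step 3 then applies, and only (5) contributes.

In both cases $rk^\kappa$ is of order $J^{D+\kappa}/(\log J)^{1+\kappa}$. □

### B.4 Completing the Proof

For a large constant $A$, let

$$J=\big\lceil A\{n(\log n)^{1+\kappa}\}^{1/(2\alpha+D+\kappa)}\big\rceil,\qquad\epsilon=c_0J^{-\alpha}.$$

By Lemma 3 there is a $\xi$ which is hard for the constant function $a_0$. For small $c_0\le1$, the function $g_{0n}=a_0+\epsilon\chi_{J,\xi}$ lies in $\mathcal G(\alpha,D,R)$.

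Since $n\epsilon^2$ grows polynomially, Condition S gives $\Pi(\|g-g_{0n}\|_\infty\le2\epsilon)\ge e^{-4n\epsilon^2}$ for large $n$. Moreover,

$$\frac{J^{D+\kappa}}{(\log J)^{1+\kappa}}\ge A^{2\alpha+D+\kappa}\,n\epsilon^2.$$

For $A$ large, Proposition 1 therefore bounds $\Pi\{\mathcal H(g_{0n},g)\le c_2\epsilon\}$ by $e^{-4C_0n\epsilon^2}$. Lemma 2 with $\epsilon_n=2\epsilon$ proves the theorem. □

## C Proof of Theorem 2

### C.1 Two Approximations

A *template* with bandwidth $\tau$ is a function

$$\sum_{m=1}^M\mu_m\cos(w_mt+b_m)\prod_{j\in S_m}\psi\{(x_j-c_{mj})/\tau\},$$

with $S_m\subseteq\{1,\dots,d\}$ and all $c_{mj}\in(0,1)$.

We use Jackson's theorem in two forms. A function of bounded $\alpha$-Hölder norm on a cube is within $CJ^{-\alpha}$ of a polynomial of degree at most $J$ in each variable. The same holds for periodic functions and trigonometric polynomials. In the next two lemmas, $g_0\in\mathcal G(\alpha,D,R)$ and $J$ is a large integer.

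**Lemma 5 (low frequencies).** *Fix $\tau>0$. There is a template within $CJ^{-\alpha}$ of $g_0$ on $[0,1]^D$ with $M=(J+1)^D$, $|w_m|\le1$, and $|\mu_m|\le J^{CJ}$.*

*Proof.* Change variables to

$$y_0=J^2[1-\cos\{(t+1)/J\}],\qquad y_j=\psi\{(x_j-1/2)/\tau\}.$$

Uniformly in $J$, each map has first derivative bounded below on $[0,1]$ and has bounded derivatives of every fixed order.

For $1\le l\le J$, let $\theta_l=l/J^2$ and $c_l=1/2-\tau\log(1+\theta_l)$. Then $c_l\in(0,1)$ and

$$\psi\{(x_j-c_l)/\tau\}=\frac{(1+\theta_l)\,y_j}{1+\theta_ly_j}.\tag{9}$$

Put $\Theta(y)=\prod_l(1+\theta_ly)$. Since $\sum_l\theta_l\le1$, on $[0,1]$ we have $\Theta\ge1$, and $\Theta$ and all its derivatives are at most $e$.

It follows that $g_0\prod_{j=1}^d\Theta(y_j)$ has bounded Hölder norm as a function of $y$. Its domain is a box in $[0,2]^D$ with sides bounded below. Let $p(y)$ be its Jackson polynomial. Then $p(y)/\prod_{j=1}^d\Theta(y_j)$ is within $CJ^{-\alpha}$ of $g_0$. Because $p$ is bounded on the box, its monomial coefficients are at most $C^J$.

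It remains to expand each monomial. For $k\le J$, the power $y_0^k$ is a combination of the functions $\cos\{l(t+1)/J\}$, $0\le l\le J$, with coefficients at most $(2J^2)^J$. Partial fractions give

$$\frac{y^k}{\Theta(y)}=I(k=0)+\sum_{l=1}^J\frac{\beta_{kl}\,y}{1+\theta_ly},\qquad\beta_{kl}=(-1/\theta_l)^{k-1}\prod_{s\ne l}(1-s/l)^{-1},$$

and $|\beta_{kl}|\le J^{3J}$. Substitute (9) and collect terms. □

**Lemma 6 (high frequencies).** *There is a template within $CJ^{-\alpha}$ of $g_0$ on $[0,1]^D$ with*

$$\tau=1/J,\qquad J+1\le M\le J^D(\log J)^C,\qquad|w_m|\le J,\qquad|\mu_m|\le e^{(\log J)^2}.$$

*If accuracy is required only on $[0,1]\times[\eta,1-\eta]^d$, we can also arrange $\sum_m\mu_m^2\le J^D(\log J)^C$.*

*Proof.* Extend $g_0$ to a $2\pi$-periodic function of bounded Hölder norm. Let $\sum_\omega p_\omega e^{\mathrm i\omega\cdot(t,x)}$, with $\omega\in\{-J,\dots,J\}^D$, be its Jackson polynomial. Then $\sum_\omega|p_\omega|^2\le C$.

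Set $H=J\lceil(D+\alpha)\log J\rceil$ and $\nu=2\pi/H$, and define

$$\varphi(x)=\psi\{J(x+\nu/2)\}-\psi\{J(x-\nu/2)\}.$$

Its Fourier transform is

$$\widehat\varphi(\omega)=\frac{2\sin(\omega\nu/2)}{\omega}\cdot\frac{\pi\omega/J}{\sinh(\pi\omega/J)}.$$

For $|\omega|\le J$, the multiplier $m_\omega=\nu/\widehat\varphi(\omega)$ is bounded. For all $\omega$, $|\widehat\varphi(\omega)|\le C\nu e^{-|\omega|/J}$. Poisson summation therefore gives, for $|\omega|\le J$,

$$m_\omega\sum_{j\in\mathbb Z}e^{\mathrm i\omega j\nu}\varphi(x-j\nu)=\sum_{l\in\mathbb Z}\frac{\widehat\varphi(\omega+lH)}{\widehat\varphi(\omega)}e^{\mathrm i(\omega+lH)x}=e^{\mathrm i\omega x}+O(J^{-D-\alpha}).$$

On the left, retain only $j\nu\in[\eta/2,1-\eta/2]$ in the interior case, and only $j\nu\in[-1,2]$ in the general case. The omitted values of $\varphi$ telescope to $O(e^{-cJ})$.

Substituting in each predictor shows that $g_0$ is within $CJ^{-\alpha}$ of

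$$\mathrm{Re}\sum_{\omega_0,j}\gamma_{\omega_0j}\,e^{\mathrm i\omega_0t}\prod_{s=1}^d\varphi(x_s-j_s\nu),\qquad\gamma_{\omega_0j}=\sum_{\omega_1,\dots,\omega_d}p_\omega\prod_{s=1}^dm_{\omega_s}e^{\mathrm i\omega_sj_s\nu}.$$

The retained $j$ lie within one period and $H>2J$. So the discrete Parseval identity gives $\sum|\gamma_{\omega_0j}|^2\le CH^d$. Expanding each $\varphi$ into two gates gives between $2J+1$ and $2^d(2J+1)H^d$ terms. This settles the interior case.

In the general case we must replace the gates whose cutpoints lie outside $(0,1)$. Consider a cutpoint $c\le0$; the case $c\ge1$ follows by reflection. Put $z=e^{Jx}\ge1$ and $A=e^{Jc}\in(0,1]$, so that $1-\psi\{J(x-c)\}=A/(z+A)$. For an integer $L$, let

$$A_l=1+l/L\quad(1\le l\le L),\qquad\Psi(z)=\prod_{l=1}^L\frac{z-3}{z+A_l}.$$

Then $|\Psi|\le1$ on $[1,\infty)$, while $|\Psi(-A)|\ge(3/2)^L$. Hence

$$\frac A{z+A}\Big\{1-\frac{\Psi(z)}{\Psi(-A)}\Big\}$$

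is within $(2/3)^L$ of $A/(z+A)$ for $z\ge1$. This rational function vanishes at infinity, and its only poles are simple ones at the points $-A_l$. Its residues are at most $L\cdot5^L\cdot L^{L-1}=(5L)^L$ in absolute value.

It is therefore a combination, with coefficients at most $(5L)^L$, of the functions $A_l/(z+A_l)=1-\psi\{J(x-c_l)\}$, where $c_l=J^{-1}\log A_l\in(0,1)$. Take $L=\lceil C'\log J\rceil$, with $C'$ large enough that all replacements together add at most $J^{-\alpha}$ to the error. The number of terms grows by a factor of at most $(L+1)^d$. The new coefficients are at most $\exp(C\log J\log\log J)$. □

### C.2 Prior Thickness

Let $J=\lceil n^{1/(2\alpha+D+\kappa)}\rceil$. By the pigeonhole principle there is an $a_*$ with $|a_*|\le C$ and $\Pi(|\mathfrak a-a_*|\le1/n)\ge c/n$. Choose a template for $g_0-a_*$ as follows.

- Under (P5a) with $q\ge1$, use Lemma 5 with $1/\tau$ a large constant. Set $W=2$ and $A=J^{CJ}$.
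- Otherwise use Lemma 6, in its interior form under (P5b). Set $W=J+1$ and $A=e^{(\log J)^2}$.

In both cases $|\mu_m|\le A$, $|w_m|\le W-1$, and $\max(W,J)\le M\le n$ for large $n$.

Represent the $m$th term by a tree whose branches form a single path, splitting once on each coordinate in $S_m$. The leaf at the end of the path has value $\mu_m$, and the others have value zero. No coordinate is repeated, so each cutpoint is uniform on $(0,1)$ under the prior.

Require $M$, the shapes, and the splitting variables to match this representation. Given the earlier splitting variables, the next takes any specified value with probability at least $\vartheta/(P\vartheta+dM)\ge n^{-C}$. So this event has probability at least $e^{-CM\log n}$.

Require also that $|\mathfrak a-a_*|\le1/n$, and that $1/\tau$ and every frequency, phase, cutpoint, and leaf lie within $\varrho=1/(An^4)$ of its target. Phases are compared modulo $2\pi$. Then

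$$\|g-g_0\|_\infty\le CJ^{-\alpha}+1/n+CMAJ\varrho\le CJ^{-\alpha}.$$

Under (P5a), the event $A\le\sigma_\mu\le2A$ has probability at least $c/(A\sqrt M)$. On it, each leaf has density at least $c/A$ near its target. Under (P5b), the joint density of the leaves near their targets is at least $\exp(-CM-C\sum_m\mu_m^2)$. Combining these bounds with (P2)–(P4) gives

$$-\log\Pi(\|g-g_0\|_\infty\le CJ^{-\alpha})\le CM\{W^q+\log(An)\},$$

with the extra term $C\sum_m\mu_m^2$ under (P5b).

The right side is at most $CJ^{D+1}\log n$ for the first template, and at most $J^{D+q}(\log n)^C$ for the second. Hence, for a large constant $K_0$,

$$\Pi(\|g-g_0\|_\infty\le\bar\epsilon_n)\ge e^{-n\bar\epsilon_n^2},\qquad\bar\epsilon_n=n^{-\alpha/(2\alpha+D+\kappa)}(\log n)^{K_0}.\tag{10}$$

### C.3 The Sieve

Let $M_n=\lceil n\bar\epsilon_n^2\rceil$. Let $\mathcal F_n$ consist of the ensembles with

$$M\le M_n,\qquad1/\tau\le n^B,\qquad\max_m|w_m|\le n^B,\qquad\max_{m,\ell}|\mu_{m\ell}|\le e^{2n}.$$

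Under (P5a), $\Pi(\sigma_\mu>e^n)\le e^{-n}$. So in both cases Condition P gives $\Pi(\mathcal F_n^c)\le Ce^{-cM_n\log M_n}+Ce^{-n}$. This is eventually smaller than $e^{-C'n\bar\epsilon_n^2}$ for every constant $C'$.

There are at most $e^{CM_n\log n}$ choices of $M$, shapes, and splitting variables in $\mathcal F_n$. Fix one. All gates and cosines have arguments of size at most $n^B+2\pi$. Replace each cosine, and the exponential inside each gate, by a Taylor polynomial of even degree at most $n^C$ whose error on this range is at most $e^{-4n}$. Taylor polynomials of the exponential of even degree are positive, so the new gates have denominators greater than one. The resulting function $\tilde g$ is within $e^{-n}$ of $g$.

For fixed $(t,x,y)$, the sign of $\tilde g(t,x)-y$ is that of a polynomial of degree $L\le n^C$ in the $p\le CM_n$ parameters $(\mathfrak a,w,b,\mu,c,1/\tau)$. The signs of such polynomials form a class of VC dimension at most $2p\log_2(12L)$ (Anthony and Bartlett, 1999, Theorem 8.3). As $\Phi$ is increasing, the functions $\Phi(\tilde g)$ therefore have pseudo-dimension $v\le CM_n\log n$.

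A $[0,1]$-valued class of pseudo-dimension $v$ can be covered by $e(v+1)(2e/s)^v$ balls of radius $s$ in $L^1$ of any probability measure (Haussler, 1995). Take $s=1/n$, apply Lemma 1(a), and sum over the discrete choices. The covering number of $\mathcal F_n$ then satisfies

$$\log\mathcal N(Cn^{-1/2},\mathcal F_n,\mathcal H)\le Cn\bar\epsilon_n^2(\log n)^2.$$

We now apply the general contraction theorem (Ghosal and van der Vaart, 2017, Theorem 8.9). For $\epsilon_n'\le\epsilon_n$ with $n\epsilon_n'^2\to\infty$, it gives the Hellinger rate $\epsilon_n$ under three conditions:

1. The prior gives mass at least $e^{-Cn\epsilon_n'^2}$ to the set where the first two moments of the log likelihood ratio are at most $\epsilon_n'^2$.
2. A sieve has complement of prior mass at most $e^{-(C+4)n\epsilon_n'^2}$.
3. The log covering number of that sieve at radius $\epsilon_n/2$ is at most $n\epsilon_n^2$.

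By (10), Lemma 1(c), and the bounds above, these hold with $\epsilon_n'=C\bar\epsilon_n$ and $\epsilon_n=C\bar\epsilon_n\log n$. Theorem 2 follows with $K=K_0+2$. □

## D Proof of Theorem 3

Draw independent uniform sign vectors $\xi^{(j)}$ of length $2^{jD}$, and set

$$g_0=c_0\sum_{j\ge1}j^{-2}\,2^{-j\alpha}\,\chi_{2^j,\xi^{(j)}}.$$

For small $c_0$, every realization lies in $\mathcal G(\alpha,D,R)$. Let $f_j$ be the same sum with its $j$th term removed. It is independent of $\xi^{(j)}$. By Lemma 3 and the Borel–Cantelli lemma, almost surely $\xi^{(j)}$ is hard for $f_j$ for all large $j$. This holds simultaneously for the countably many values of $d_0$. Fix one such realization. It does not depend on the prior or the design.

Theorem 2 gives the upper bound. For the lower bound, note that Condition P with $q>0$ implies Condition F, and that (P5b) implies light-tailed leaves after increasing $B$.

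Let $J=2^j$ be the smallest power of two exceeding $n^{1/(2\alpha+D+\kappa)}(\log n)^{K_1}$, and let $\epsilon=c_0j^{-2}J^{-\alpha}$. For $K_1$ large enough,

$$\frac{J^{D+\kappa}}{(\log J)^{1+\kappa}\,n\bar\epsilon_n^2}\to\infty.$$

Proposition 1 with $f=f_j$ then gives $\Pi\{\mathcal H(g_0,g)\le c_2\epsilon\}\le e^{-C_0n\bar\epsilon_n^2}$ for large $n$. By (10) and Lemma 2, the posterior probability of this ball tends to zero. Its radius is at least $n^{-\alpha/(2\alpha+D+\kappa)}(\log n)^{-K}$ for a large constant $K$. □
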